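\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Strong integral ISS and high frequencies]{Strong integral input-to-state stability and the resolvent at high frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask for which strongly stable semigroups strong integral input-to-state stability of a linear system with finitely many inputs is equivalent to infinite-time admissibility with respect to an Orlicz space. On a complex Hilbert space this holds for all such systems if and only if the resolvent of the generator exists and is bounded on the imaginary axis outside a compact set. In that case both notions coincide with finite-time $L^\infty$-admissibility; otherwise scalar inputs separate all three. On complex Banach spaces the resolvent condition is necessary but not sufficient, and the equivalence holds for all compact input operators precisely when the semigroup satisfies a Doeblin--Fortet inequality.
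\end{abstract}

\maketitle

\section{Introduction}

\emph{Input-to-state stability (ISS)} and \emph{integral input-to-state stability (iISS)}, both due to Sontag \cite{So89,So98}, bound the state of a system in terms of its initial value and its input. We consider linear systems
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+Bu(t),\quad t\ge0,\qquad x(0)=x_0,
\end{equation}
with state space $X$ and input space $U$. Here $A$ generates a $C_0$-semigroup $(T(t))_{t\ge0}$ and $B$ maps into the extrapolation space $X_{-1}$. For exponentially stable semigroups the two notions are now well understood. Jacob, Nabiullin, Partington and Schwenninger \cite{JNPS} identified iISS with ISS with respect to some Orlicz space. Arora, Preu\ss ler and Schwenninger \cite{APS}, building on \cite{PS}, recently proved that both are equivalent to $L^\infty$-admissibility.

For semigroups that are only strongly stable, the corresponding notions are \emph{strong ISS (sISS)} \cite{MW} and \emph{strong integral ISS (siISS)}. Nabiullin and Schwenninger \cite{NS} established the implications
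\begin{equation}\label{eq:chain}
\text{sISS for some Orlicz space}\ \Longrightarrow\ \text{siISS}\ \Longrightarrow\ L^\infty\text{-admissibility}
\end{equation}
and showed that the first one cannot be reversed. In their example $X=U=L^1(0,\infty)$ and $B=I$, so the input can act on every part of the state separately. No bounded input operator of finite rank can serve this purpose, see Remark \ref{rem:bounded}. This suggests the following question. For which strongly stable semigroups does the Orlicz characterization of \cite{JNPS} remain true if there are only finitely many inputs, but $B$ may be unbounded?

On Hilbert spaces the answer is a condition of Gearhart--Pr\"uss type: there is an $\omega_0\ge0$ such that
\begin{equation}\label{R}\tag{R}
i\omega\in\rho(A)\ \text{ for }|\omega|\ge\omega_0\qquad\text{and}\qquad\sup_{|\omega|\ge\omega_0}\|R(i\omega,A)\|<\infty.
\end{equation}
In fact there is a dichotomy, Theorem \ref{thm:hilbert}. If \eqref{R} holds, both implications in \eqref{eq:chain} are equivalences for finite-dimensional $U$. If it fails, both are strict already for $U=\mathbb C$. The second alternative occurs, for example, for every Hilbert space semigroup that is polynomially but not exponentially stable.

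On an arbitrary Banach space, failure of \eqref{R} still yields a scalar-input siISS system that is not sISS for any Orlicz space, Theorem \ref{thm:scalar}. If one admits all compact $B\colon U\to X_{-1}$, the exact condition on every Banach space is that there are $\tau>0$, $q\in(0,1)$ and $C\ge0$ with
\begin{equation}\label{DF}\tag{DF}
\|T(\tau)x\|\le q\|x\|+C\|x\|_{-1},\qquad x\in X,
\end{equation}
see Theorem \ref{thm:compact}. Estimates of this form go back to Doeblin and Fortet \cite{DoFo}. For scalar inputs on general Banach spaces, \eqref{R} is not sufficient and \eqref{DF} is not necessary, Examples \ref{ex:one} and \ref{ex:two}.

The Hilbert space counterexamples need a different mechanism from the one in \cite{NS}, where the worst-case response to bounded inputs grows linearly in time. We show that an siISS system with finitely many inputs on a Hilbert space cannot behave like this, Theorem \ref{thm:sublinear}. Consequently, such a system cannot be stabilized by integrable controls with integrable trajectories unless it is already exponentially stable, Corollary \ref{cor:stab}. Our counterexamples are instead detected by inputs supported on sets of large measure and very small density.

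Earlier work on infinite-time admissibility without exponential stability mostly concerns a fixed Lebesgue space. That finite-time and infinite-time $L^2$-admissibility differ is known from \cite{JS}; see also \cite{Sch}. Wakaiki \cite{Wa1,Wa2} gave conditions for infinite-time $L^\infty$- and $L^2$-admissibility for polynomially stable semigroups. Apart from \cite[Thm.~3.8]{NS}, we know of no earlier result separating siISS from sISS in all Orlicz spaces at once.

Section \ref{sec:2} fixes the notions and provides tests for them. The results are proved in Section \ref{sec:3}.

\section{Admissibility and strong stability concepts}\label{sec:2}

All Banach spaces are complex. \emph{Throughout, $(T(t))_{t\ge0}$ is strongly stable}, that is, $T(t)x\to0$ as $t\to\infty$ for every $x\in X$. We put $M=\sup_{t\ge0}\|T(t)\|$. The space $X_{-1}$ is the completion of $X$ for $\|x\|_{-1}=\|R(1,A)x\|$. The extended semigroup $(T_{-1}(t))_{t\ge0}$, with generator $A_{-1}$, is again strongly stable and bounded by $M$. For $B\in\mathcal L(U,X_{-1})$ we denote \eqref{eq:sys} by $\Sigma(A,B)$. If $U=\mathbb C$, we identify $B$ with a vector $b\in X_{-1}$. We write $|E|$ for Lebesgue measure, $\#F$ for cardinality and $C$ for constants that may change from line to line.

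Let $L^\infty_c$ consist of all $u\in L^\infty(0,\infty;U)$ that vanish outside a bounded set. Functions on $(0,\tau)$ are extended by zero. We define
\[
W_Bu=\int_0^\infty T_{-1}(s)Bu(s)\,ds\in X_{-1},\qquad u\in L^1(0,\infty;U),
\]
so that $\|W_Bu\|_{-1}\le M\|B\|\,\|u\|_1$. The mild solution of \eqref{eq:sys} is
\[
x(t)=T(t)x_0+W_B\bigl(u(t-\cdot)\chi_{(0,t)}\bigr).
\]

As in \cite{JNPS,NS}, a \emph{Young function} has the form $\Phi(r)=\int_0^r\varphi(s)\,ds$, where $\varphi$ is nondecreasing, right-continuous, unbounded and vanishes exactly at $0$. In particular $\Phi(r)/r\to0$ as $r\to0$, which is essential on the half-line. The associated norm is
\[
\|u\|_\Phi=\inf\Bigl\{k>0\Bigm|\int_0^\infty\Phi(\|u(s)\|/k)\,ds\le1\Bigr\},
\]
and $E_\Phi(0,t;U)$ is the completion of $L^\infty(0,t;U)$ in this norm. Note that $\Phi(r)=r^2$ gives the $L^2$-norm and that $\|u\|_\Phi+\|u\|_\Psi\le2\|u\|_{\Phi+\Psi}$. Finally, $\mathcal K$ is the class of continuous, strictly increasing functions on $[0,\infty)$ vanishing at $0$, and $\mathcal K_\infty$ consists of its unbounded members.

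\begin{definition}\label{def}
The system $\Sigma(A,B)$ is \emph{admissible} if $W_Bu\in X$ for all $u\in L^\infty_c$. An admissible system is
\begin{enumerate}[label=(\roman*)]
\item \emph{$L^2$-admissible} if for each $\tau>0$ there is a $C_\tau$ with $\|W_Bu\|\le C_\tau\|u\|_2$ for all $u\in L^\infty(0,\tau;U)$;
\item \emph{siISS} if there are $\theta\in\mathcal K_\infty$ and $\mu\in\mathcal K$ with
\[
\|W_Bu\|\le\theta\Bigl(\int_0^\infty\mu(\|u(s)\|)\,ds\Bigr),\qquad u\in L^\infty_c;
\]
\item \emph{Orlicz-sISS} if there are a Young function $\Phi$ and a constant $C$ with $\|W_Bu\|\le C\|u\|_\Phi$ for all $u\in L^\infty_c$.
\end{enumerate}
\end{definition}

The estimates for $x(t)$ that define siISS and $E_\Phi$-sISS in \cite{NS} also contain a term $\beta(x_0,t)$, which vanishes for $x_0=0$ and otherwise decreases to $0$ in $t$. Under our standing assumption one may take $\beta(x_0,t)=\sup_{s\ge t}\|T(s)x_0\|+e^{-t}\|x_0\|$. By linearity and density, (ii) is therefore siISS in the sense of \cite{NS}, and (iii) is $E_\Phi$-sISS for some $\Phi$. The first implication in \eqref{eq:chain} is \cite[Thm.~3.3]{NS}.

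We use the following result. For siISS systems it is already contained in \cite[Thm.~3.5]{NS}.

\begin{theorem}[{\cite[Thm.~1.1]{APS}}]\label{thm:APS}
If $\Sigma(A,B)$ is admissible, then there is a Young function $\Phi$ such that for each $\tau>0$ there is a $C_\tau$ with $\|W_Bu\|\le C_\tau\|u\|_\Phi$ for all $u\in L^\infty(0,\tau;U)$.
\end{theorem}

The statement in \cite{APS} is for $\tau=1$; the general case follows by splitting $(0,\tau)$. For an admissible system we introduce two gains,
\begin{align*}
c_B(t)&=\sup\{\|W_Bu\|\mid u\in L^\infty(0,t;U),\ \|u\|_\infty\le1\},\\
\gamma_B(m)&=\sup\{\|W_Bu\|\mid u\in L^\infty_c,\ \|u\|_\infty\le1,\ |\{u\ne0\}|\le m\}.
\end{align*}
The first is finite by the closed graph theorem, and $c_B\le\gamma_B$.

\begin{lemma}\label{lem:nec}
If $\Sigma(A,B)$ is siISS, then $\gamma_B(m)\le(m+1)\gamma_B(1)<\infty$ for all $m\ge0$. If it is Orlicz-sISS, then $\gamma_B(m)/m\to0$ as $m\to\infty$.
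\end{lemma}

\begin{proof}
In the first case $\gamma_B(1)\le\theta(\mu(1))$, and a set of measure $m$ splits into at most $m+1$ sets of measure at most $1$. In the second case let $r=\Phi^{-1}(1/m)$. The inputs in the definition of $\gamma_B(m)$ satisfy $\|u\|_\Phi\le1/r$. Thus $\gamma_B(m)/m\le C\Phi(r)/r\to0$.
\end{proof}

The next lemma provides sufficient conditions. The use of $\Phi(r^2)$ in its proof is taken from \cite[Lem.~3.1]{NS}.

\begin{lemma}\label{lem:suff}
\begin{enumerate}[label=(\roman*)]
\item Let $\Sigma(A,B)$ be admissible and let $\Phi$ be a Young function with $\|W_Bu\|\le C(\|u\|_\Phi+\|u\|_1)$ on $L^\infty_c$. Then $\Sigma(A,B)$ is siISS.
\item Let $g\ge0$ be bounded and measurable with $g(s)\to0$ as $s\to\infty$. Then there is a Young function $\Psi$ with $\int_0^\infty g(s)\|u(s)\|\,ds\le C\|u\|_\Psi$ on $L^\infty_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\mu(r)=r+\Phi(r^2)$ and $\alpha=\int_0^\infty\mu(\|u(s)\|)\,ds$. For $k>0$ we have $\Phi(kr)\le\Phi(r^2)$ if $r\ge k$, and $\Phi(kr)\le r\Phi(k^2)/k$ if $r\le k$, by convexity. Hence
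\[
k\|u\|_\Phi\le1+\int_0^\infty\Phi(k\|u(s)\|)\,ds\le1+\bigl(1+\Phi(k^2)/k\bigr)\alpha.
\]
Dividing by $k$ and taking the infimum over $k$ gives $\|u\|_\Phi\le\theta_0(\alpha)$, where $\theta_0$ is nondecreasing and concave with $\theta_0(0+)=\theta_0(0)=0$. We can take $\theta(\alpha)=C(\theta_0(\alpha)+\alpha)$.

(ii) Choose a continuous nonincreasing $G\ge g$ on $[0,\infty)$ that tends to $0$. Put $h(r)=G(\log^+(1/r))$ and $h(0)=0$. Then $h$ is continuous and nondecreasing, so $\Psi(r)=\int_0^r(s+2h(2s))\,ds$ is a Young function with $\Psi(r)\ge rh(r)$. If $r\ge e^{-s}$, then $g(s)\le h(r)$. Thus $g(s)r\le G(0)e^{-s}+\Psi(r)$ for all $r,s\ge0$, and the claim holds with $C=G(0)+1$.
\end{proof}

\begin{rem}\label{rem:bounded}
If $B\in\mathcal L(U,X)$ has finite rank, Lemma \ref{lem:suff}(ii) with $g(s)=\|T(s)B\|$ shows that $\Sigma(A,B)$ is Orlicz-sISS. On the other hand, for $B=I$ the inputs $u(s)=T(t-s)x$ give $c_I(t)\ge t\|T(t)\|/M$. By Lemma \ref{lem:nec}, the siISS system $\Sigma(A,I)$ is Orlicz-sISS only if the semigroup is exponentially stable. Our question concerns the range between these two cases.
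\end{rem}

\section{Main results}\label{sec:3}

We begin with compact input operators. Compactness always refers to $B$ as an operator into $X_{-1}$, so it is automatic if $\dim U<\infty$.

\begin{theorem}\label{thm:compact}
Let $A$ generate a strongly stable semigroup on a Banach space $X$. The following are equivalent, where $U$ ranges over all Banach spaces.
\begin{enumerate}[label=(\alph*)]
\item Condition \eqref{DF} holds.
\item Every admissible system $\Sigma(A,B)$ with compact $B$ is Orlicz-sISS.
\item Every siISS system $\Sigma(A,B)$ with compact $B$ is Orlicz-sISS.
\end{enumerate}
In this case every admissible system $\Sigma(A,B)$ is siISS, whether or not $B$ is compact.
\end{theorem}

\begin{proof}
Assume (a). Let $\Sigma(A,B)$ be admissible and take $\Phi$ from Theorem \ref{thm:APS}. For $u\in L^\infty_c$ and $k\ge0$ put $u_k=u(k\tau+\cdot)$ and $w_k=W_Bu_k$. Since $w_k=W_B(u_k\chi_{(0,\tau)})+T(\tau)w_{k+1}$, we have
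\[
\|w_k\|\le C_\tau\|u\|_\Phi+q\|w_{k+1}\|+C\|w_{k+1}\|_{-1}.
\]
Only finitely many $w_k$ are nonzero. Taking the maximum over $k$, we obtain
\[
(1-q)\|W_Bu\|\le C_\tau\|u\|_\Phi+C\max_k\int_0^\infty g(s)\|u_k(s)\|\,ds,
\]
where $g(s)=\|T_{-1}(s)B\|_{\mathcal L(U,X_{-1})}$. As $g$ is bounded, the system is siISS by Lemma \ref{lem:suff}(i). If $B$ is compact, then $g(s)\to0$. By Lemma \ref{lem:suff}(ii) the integrals are then at most $C\|u_k\|_\Psi\le C\|u\|_\Psi$. This proves (b), and (b) clearly implies (c).

Suppose that (a) fails. For each $n\ge1$ there is then a unit vector $x_n$ with $\|T(n)x_n\|>\frac12+n\|x_n\|_{-1}$. In particular $\|x_n\|_{-1}\le M/n$. Choose a step function $f_n$ on $(0,n)$, with values in the orbit of $x_n$, such that $\|f_n(s)-T(n-s)x_n\|\le1/(4M)$. List the values of $f_1,f_2,\dots$ successively as a sequence $(z_k)$. Then $\|z_k\|\le M$ and $\|z_k\|_{-1}\to0$.

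Let $U=\ell^1$ and $Be_k=z_k$. This operator is compact into $X_{-1}$. It is also bounded into $X$, so $\Sigma(A,B)$ is siISS. We have $f_n=Bu_n$ for a step function $u_n$ on $(0,n)$ with $\|u_n\|_\infty=1$, and $\|W_Bu_n-nT(n)x_n\|\le n/4$. Hence $\gamma_B(n)\ge n/4$, and (c) fails by Lemma \ref{lem:nec}.
\end{proof}

The following lemma is a high-frequency form of the Gearhart--Pr\"uss theorem. Results of this kind are due to Blake \cite{Bl}; see also \cite{BS}. We give a short proof by a cut-off argument familiar from resolvent tests for observability \cite{BZ,Mi}.

\begin{lemma}\label{lem:GP}
If $X$ is a Hilbert space, then \eqref{R} implies \eqref{DF}.
\end{lemma}

\begin{proof}
For $x\in D(A)$ and $\omega\in\mathbb R$ we have
\begin{equation}\label{eq:id}
x=(1-i\omega)R(1,A)x+R(1,A)(i\omega-A)x.
\end{equation}
Using this for $|\omega|\le\omega_0$ and \eqref{R} otherwise, we find a constant $K$ with
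\[
\|x\|\le K\bigl(\|(i\omega-A)x\|+\|R(1,A)x\|\bigr),\qquad x\in D(A),\ \omega\in\mathbb R.
\]
Fix $x\in D(A)$ and $\tau>0$, and let $\phi(t)=\sin(\pi t/\tau)$. Put $z(t)=\phi(t)T(t)x$ and $f(t)=\phi'(t)T(t)x$ on $[0,\tau]$, and extend both functions by zero. Their Fourier transforms satisfy $(i\omega-A)\hat z(\omega)=\hat f(\omega)$. Plancherel's theorem gives $\|z\|_2\le K(\|f\|_2+\|R(1,A)z\|_2)$. Since $\|T(\tau)x\|\le M\|T(t)x\|$ for $t\le\tau$, it follows that
\[
\|T(\tau)x\|\le KM^2\Bigl(\frac\pi\tau\|x\|+\|x\|_{-1}\Bigr).
\]
By density this holds on $X$, and we choose $\tau>\pi KM^2$.
\end{proof}

We now prepare the construction of scalar-input systems. Let $X$ be a Banach space and \emph{assume that \eqref{R} fails}. Points of $\sigma(A)\cap i\mathbb R$ lie in the boundary of $\sigma(A)$ and are thus approximate eigenvalues. So, whichever part of \eqref{R} is violated, there are unit vectors $x_j\in D(A)$ and real numbers $\omega_j$, $j\ge1$, with
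\[
\varepsilon_j:=\|(i\omega_j-A)x_j\|\to0,\qquad|\omega_j-\omega_l|\ge2^j\quad\text{for }l<j.
\]
We fix such sequences. Differentiating $e^{-i\omega_js}T(s)x_j$ and using \eqref{eq:id}, we get
\begin{equation}\label{eq:quasi}
\|T(s)x_j-e^{i\omega_js}x_j\|\le M\varepsilon_js,\qquad\|x_j\|_{-1}\to0.
\end{equation}
The Gram matrix of the functions $e^{i\omega_js}$ in $L^2(0,\tau)$ has diagonal entries $\tau$. Its other entries have modulus at most $2/|\omega_j-\omega_l|$, so its absolute row sums are at most $\tau+2$. By Schur's test,
\begin{equation}\label{eq:bessel}
\sum_j\Bigl|\int_0^\tau e^{i\omega_js}u(s)\,ds\Bigr|^2\le(\tau+2)\|u\|_2^2.
\end{equation}
For nonempty finite sets $F\subset\mathbb N$ let
\[
r(F)=\max_{|\xi_j|\le1}\Bigl\|\sum_{j\in F}\xi_jx_j\Bigr\|,\qquad
r_*=\sup_{N\ge1}\ \lim_{n\to\infty}\ \sup_{\min F\ge n,\ \#F\le N}r(F).
\]
In a Hilbert space, averaging over signs gives $r(F)\ge\sqrt{\#F}$, so $r_*=\infty$. The case $r_*<\infty$ occurs, for instance, for the unit vectors of $c_0$, and will be treated separately.

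The next lemma is the main step. It provides a unit vector through which inputs have almost no effect on a prescribed time interval, but whose orbit later spends a long total time close to its starting point.

\begin{lemma}\label{lem:packet}
Let $r_*=\infty$ and $\tau,m,\eta>0$. There are a unit vector $v\in X$ with $\|v\|_{-1}\le\eta$ and a bounded measurable set $E\subset(\tau,\infty)$ with $|E|=m$ such that
\[
\|W_vu\|\le\eta\|u\|_2\quad\text{for }u\in L^\infty(0,\tau),\qquad\|T(s)v-v\|\le\eta\quad\text{for }s\in E.
\]
\end{lemma}

\begin{proof}
Put $\delta=\eta/3$. Since $r_*=\infty$, there is an $N$ for which one can find sets $F$ with arbitrarily large minimum such that
\[
\#F\le N,\qquad r(F)\ge\max\{1,(\tau+2)/\delta^2\}.
\]
Fix an integer $p\ge2\pi/\delta$ and let $L=p^N(m+\tau+1)$. Because $L$ does not depend on $F$, we can choose $F$ such that, in addition,
\[
\sum_{j\in F}\|x_j\|_{-1}\le\delta,\qquad ML(1+\sqrt\tau)\sum_{j\in F}\varepsilon_j\le\delta.
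\]
Let $(\xi_j)$ attain the maximum $r=r(F)$ and set $v=r^{-1}\sum_{j\in F}\xi_jx_j$. Then $\|v\|=1$ and $\|v\|_{-1}\le\delta$. For all scalars $d_j$ we have
\begin{equation}\label{eq:two}
\Bigl\|\frac1r\sum_{j\in F}d_j\xi_jx_j\Bigr\|\le\min\Bigl\{\max_{j\in F}|d_j|,\ \frac1r\sum_{j\in F}|d_j|\Bigr\},
\end{equation}
and \eqref{eq:quasi} gives
\begin{equation}\label{eq:orbit}
\Bigl\|T(s)v-\frac1r\sum_{j\in F}e^{i\omega_js}\xi_jx_j\Bigr\|\le\frac{\delta}{1+\sqrt\tau},\qquad0\le s\le L.
\end{equation}

Let $u\in L^\infty(0,\tau)$ with $\|u\|_2\le1$, so that $\|u\|_1\le\sqrt\tau$. Put $d_j=\int_0^\tau e^{i\omega_js}u(s)\,ds$. We apply the first bound in \eqref{eq:two} to the coefficients with $|d_j|\le\delta$ and the second bound to the others. With \eqref{eq:orbit} and \eqref{eq:bessel} this yields
\[
\|W_vu\|\le2\delta+\frac1{r\delta}\sum_{j\in F}|d_j|^2\le2\delta+\frac{\tau+2}{r\delta}\le\eta.
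\]

The set $E$ comes from Dirichlet's box principle. Partition the unit circle into $p$ arcs of equal length. Classify the points $s\in[0,L]$ according to the arcs that contain $e^{i\omega_js}$, $j\in F$. There are at most $p^N$ classes, so one of them, say $P$, has measure at least $m+\tau+1$. Take $s_0\in P$ with $s_0\le\inf P+1$. Then $(P-s_0)\cap(\tau,L]$ contains a set $E$ of measure $m$. For $s\in E$ we have $|e^{i\omega_js}-1|\le\delta$ for all $j\in F$. Hence $\|T(s)v-v\|\le2\delta$ by \eqref{eq:two} and \eqref{eq:orbit}.
\end{proof}

We add up such vectors by a gliding hump argument. Series of approximate eigenvectors are a known tool for producing slowly decaying weak orbits, see \cite{MT}. Here the sum lies in $X_{-1}$, and the difficulty is to keep an upper estimate for all inputs.

\begin{proposition}\label{prop:family}
Let $r_*=\infty$. There are unit vectors $v_n\in X$ such that, for every scalar sequence with $a_n=O(2^n)$, the series $b=\sum_{n\ge1}a_nv_n$ converges in $X_{-1}$ and
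\begin{enumerate}[label=(\roman*)]
\item $\Sigma(A,b)$ is $L^2$-admissible;
\item $\Sigma(A,b)$ is siISS if and only if $(a_n)$ is bounded, and in this case we have $\|W_bu\|\le C(\|u\|_1+\|u\|_2)$ on $L^\infty_c$;
\item $\Sigma(A,b)$ is Orlicz-sISS if and only if $a_n\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $t_0=1$. Given $t_{n-1}$, take $v_n$ and $E_n$ from Lemma \ref{lem:packet} with $\tau=t_{n-1}$, $m=n$ and $\eta=4^{-n}$. By strong stability we can choose $t_n\ge t_{n-1}+1$ such that $E_n\subset(t_{n-1},t_n)$ and
\begin{equation}\label{eq:dead}
\|T(s)v_l\|\le4^{-n},\qquad s\ge t_n,\ l\le n.
\end{equation}
The series defining $b$ converges because $\|v_n\|_{-1}\le4^{-n}$.

Let $u\in L^\infty_c$. Splitting the integral $W_{v_l}u$ at $t_{l-1}$, we get
\begin{equation}\label{eq:upper}
\sum_{l\ge1}|a_l|\,\|W_{v_l}u\|\le C\|u\|_2+\int_0^\infty g(s)|u(s)|\,ds,
\end{equation}
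where $g(s)=\sum_{l:\,t_{l-1}<s}|a_l|\,\|T(s)v_l\|$. The function $g$ vanishes on $(0,1]$, and by \eqref{eq:dead}
\[
g(s)\le M|a_n|+4^{-(n-1)}\sum_{l<n}|a_l|\le M|a_n|+C2^{-n},\qquad t_{n-1}<s\le t_n.
\]
Thus $\sum_la_lW_{v_l}u$ converges absolutely in $X$. It converges to $W_bu$ in $X_{-1}$, so $W_bu\in X$ and $\|W_bu\|$ is bounded by the right-hand side of \eqref{eq:upper}. Now (i) follows since $g$ is locally bounded. If $(a_n)$ is bounded or tends to $0$, then the same holds for $g$. Lemma \ref{lem:suff} therefore gives the sufficiency in (ii) and (iii).

For the necessity take $u=\chi_{E_n}$. Then $\|W_{v_n}u-nv_n\|\le n/4$. Moreover, $\|W_{v_l}u\|\le4^{-(n-1)}n$ for $l<n$ by \eqref{eq:dead}, and $\|W_{v_l}u\|\le4^{-l}\sqrt n$ for $l>n$ since $E_n\subset(0,t_{l-1})$. Hence
\[
\gamma_b(n)/n\ge\tfrac34|a_n|-C2^{-n},
\]
and Lemma \ref{lem:nec} completes the proof.
\end{proof}

\begin{theorem}\label{thm:scalar}
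Let $A$ generate a strongly stable semigroup on a Banach space $X$, and suppose that \eqref{R} fails. Then there is a $b\in X_{-1}$ such that $\Sigma(A,b)$ is siISS, and even satisfies $\|W_bu\|\le C(\|u\|_1+\|u\|_2)$ on $L^\infty_c$, but is not Orlicz-sISS.
\end{theorem}

\begin{proof}
If $r_*=\infty$, take $a_n=1$ in Proposition \ref{prop:family}. So let $r=r_*+1$ be finite. Put $t_0=1$ and $j_0=0$. Given $t_{n-1}$ and $j_{n-1}$, set $\delta_n=4^{-n}(t_{n-1}+2)^{-1/2}$. Choose $j_n>j_{n-1}$ so large that, with $v_n=x_{j_n}$ and $\nu_n=\omega_{j_n}$,
\begin{gather}
\|v_n\|_{-1}\le2^{-n},\qquad\|T(s)v_n-e^{i\nu_ns}v_n\|\le2^{-n}\quad\text{for }s\le t_{n-1}+n,\label{eq:c1}\\
r(F)\le r\quad\text{whenever }\min F\ge j_n\text{ and }\#F\le\delta_n^{-2}.\label{eq:c2}
\end{gather}
Then choose $t_n\ge t_{n-1}+n$ such that \eqref{eq:dead} holds for these vectors. Let $b=\sum_nv_n\in X_{-1}$.

We claim that all $n\ge1$ and all square summable $d=(d_l)_{l\ge n}$ satisfy
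\begin{equation}\label{eq:tail}
\Bigl\|\sum_{l\ge n}d_lv_l\Bigr\|\le r\|d\|_\infty+C2^{-n}(t_{n-1}+2)^{-1/2}\|d\|_2,
\end{equation}
the series being convergent in $X$. It suffices to prove the estimate for finitely supported $d$ with $\|d\|_2=1$. For each $k$, at most $\delta_k^{-2}$ indices satisfy $|d_l|>\delta_k$. By \eqref{eq:c2}, the terms with $|d_l|>\delta_n$ contribute at most $r\|d\|_\infty$. For $k\ge n$ consider the terms with $\delta_{k+1}<|d_l|\le\delta_k$. Those with $l>k$ contribute at most $r\delta_k$, by \eqref{eq:c2} with $k+1$ in place of $n$. Those with $l\le k$ contribute at most $k\delta_k$. The claim follows since
\[
\sum_{k\ge n}(r+k)\delta_k\le C2^{-n}(t_{n-1}+2)^{-1/2}.
\]

Let $J_0=(0,1]$ and $J_n=(t_{n-1},t_n]$ for $n\ge1$. Let $u\in L^\infty_c$ vanish outside $J_n$, and put $d_l=\int_0^\infty e^{i\nu_ls}u(s)\,ds$ for $l>n$. Then $\|d\|_\infty\le\|u\|_1$, and $\|d\|_2\le(t_n+2)^{1/2}\|u\|_2$ by \eqref{eq:bessel}. Moreover, \eqref{eq:c1} and \eqref{eq:dead} give
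\begin{equation}\label{eq:err}
\|W_{v_l}u-d_lv_l\|\le2^{-l}\|u\|_1\quad(l>n),\qquad\|W_{v_l}u\|\le4^{-(n-1)}\|u\|_1\quad(l<n),
\end{equation}
while $\|W_{v_n}u\|\le M\|u\|_1$ if $n\ge1$. Applying \eqref{eq:tail} with $n+1$ in place of $n$, we conclude that $W_bu\in X$ and
\[
\|W_bu\|\le C\bigl(\|u\|_1+2^{-n}\|u\|_2\bigr),
\]
with $C$ independent of $n$. For general $u\in L^\infty_c$ we sum this over the pieces $u\chi_{J_n}$ and obtain the asserted estimate. By Lemma \ref{lem:suff}(i) the system is siISS.

Finally let $u(s)=e^{-i\nu_ns}\chi_{(t_{n-1},t_{n-1}+n)}(s)$. Then $\|W_{v_n}u-nv_n\|\le2^{-n}n$ by \eqref{eq:c1}, and $|d_l|\le2/|\nu_l-\nu_n|\le2^{1-l}$ for $l>n$. With \eqref{eq:err} this gives $\gamma_b(n)\ge n-o(1)$. By Lemma \ref{lem:nec} the system is not Orlicz-sISS.
\end{proof}

We can now answer the question from the introduction on Hilbert spaces.

\begin{theorem}\label{thm:hilbert}
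Let $A$ generate a strongly stable semigroup on a Hilbert space $X$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Condition \eqref{R} holds.
\item Every admissible system $\Sigma(A,B)$ with compact $B$ is Orlicz-sISS.
\item Every admissible system $\Sigma(A,B)$ is siISS.
\item Every siISS system $\Sigma(A,b)$ with scalar input is Orlicz-sISS.
\item Every $L^2$-admissible system $\Sigma(A,b)$ with scalar input is siISS.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:GP} and Theorem \ref{thm:compact}, (a) implies (b) and (c). These imply (d) and (e), respectively. If (a) fails, Proposition \ref{prop:family} applies because $r_*=\infty$. The choice $a_n=1$ contradicts (d), and the choice $a_n=n$ contradicts (e).
\end{proof}

In the Hilbert space counterexamples to (d), the gain $\gamma_b$ grows linearly. The next result shows that $c_b$ never does, so inputs with sparse support cannot be avoided.

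\begin{theorem}\label{thm:sublinear}
Let $A$ generate a strongly stable semigroup on a Hilbert space, let $\dim U<\infty$ and let $\Sigma(A,B)$ be siISS. Then $c_B(t)/t\to0$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Treating the components of the input separately, we may assume that $U=\mathbb C$. Fix $\tau>0$, let $V\colon L^\infty(0,\tau)\to X$ be the restriction of $W_B$, and put $\alpha=\limsup_{s\to\infty}\|T(s)V\|$. Since $c_B$ is nondecreasing and $c_B(n\tau)\le\sum_{k<n}\|T(k\tau)V\|$, we have
\[
\limsup_{t\to\infty}c_B(t)/t\le\alpha/\tau.
\]
There is nothing to prove if $\alpha=0$, so let $\alpha>0$.

Let $Q$ be a fixed finite $\frac14$-net in the closed unit disc. Every element of the unit ball of $L^\infty(0,\tau)$ is within $\frac14$ of a $Q$-valued measurable function. Hence the supremum of $\|T(s)Vu\|$ over such functions is at least $\frac34\|T(s)V\|$. We can therefore find $s_j\to\infty$, $Q$-valued functions $u_j$ and unit vectors $z_j$ with $\langle T(s_j)Vu_j,z_j\rangle\ge\alpha/2$.

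The vectors $y_j=T(s_j)^*z_j$ are bounded by $M$. They tend weakly to $0$ because $|\langle x,y_j\rangle|\le\|T(s_j)x\|$. Given $N$, we may thus pass to a subsequence with $|\langle y_j,y_l\rangle|\le M^2/N$ for $1\le l<j\le N$. Then
\[
\Bigl\|\sum_{j\le N}\overline{\sigma_j}\,y_j\Bigr\|\le M\sqrt{2N},\qquad\sigma\in Q^N.
\]
Partition $(0,\tau)$ into the sets $E_\sigma=\{(u_1,\dots,u_N)=\sigma\}$, $\sigma\in Q^N$. By Lemma \ref{lem:nec},
\begin{align*}
\frac{N\alpha}2\le\sum_{j\le N}\langle Vu_j,y_j\rangle
&=\sum_{\sigma\in Q^N}\Bigl\langle V\chi_{E_\sigma},\sum_{j\le N}\overline{\sigma_j}\,y_j\Bigr\rangle\\
&\le M\sqrt{2N}\,\gamma_B(1)\bigl(\tau+(\#Q)^N\bigr).
\end{align*}
Consequently
\[
\limsup_{t\to\infty}\frac{c_B(t)}t\le\frac{2\sqrt2\,M\gamma_B(1)}{\sqrt N}\Bigl(1+\frac{(\#Q)^N}\tau\Bigr).
\]
Let first $\tau\to\infty$ and then $N\to\infty$.
\end{proof}

It is classical that a Hilbert space contraction semigroup which is strongly but not exponentially stable cannot be exponentially stabilized by compact feedback \cite{Gi}; see also \cite{Tr}. For finitely many inputs, siISS has the same effect as boundedness of $B$.

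\begin{corollary}\label{cor:stab}
In the situation of Theorem \ref{thm:sublinear}, suppose that for every $x_0\in X$ there is a $u\in L^1(0,\infty;U)$ whose mild solution belongs to $L^1(0,\infty;X)$. Then the semigroup is exponentially stable. This applies in particular if the system is $L^2$-admissible and null controllable in finite time by $L^2$-inputs.
\end{corollary}

\begin{proof}
For $\lambda=\varepsilon+i\omega$ with $\varepsilon>0$ and for $w\in U$, Fubini's theorem gives
\[
R(\lambda,A_{-1})Bw=\int_0^\infty\varepsilon e^{-\varepsilon t}\,W_B\bigl(e^{-i\omega\,\cdot}\chi_{(0,t)}w\bigr)\,dt.
\]
The integrand is continuous in $X$ by siISS. Hence, by Theorem \ref{thm:sublinear},
\[
\|R(\lambda,A_{-1})B\|_{\mathcal L(U,X)}\le\kappa(\varepsilon):=\int_0^\infty\varepsilon e^{-\varepsilon t}c_B(t)\,dt=o(1/\varepsilon),\qquad\varepsilon\to0.
\]
Taking the Laplace transform of the mild solution $x$, we get $\|R(\lambda,A)x_0\|\le\|x\|_{L^1}+\kappa(\varepsilon)\|u\|_1$. The uniform boundedness principle yields $\|R(\lambda,A)\|\le C(1+\kappa(\varepsilon))$ with $C$ independent of $\lambda$. For sufficiently small $\varepsilon$ this is at most $1/(2\varepsilon)$. By a Neumann series, the resolvent then exists and is bounded on $i\mathbb R$. For a bounded semigroup on a Hilbert space this implies exponential stability, by the Gearhart--Pr\"uss theorem \cite{Pr}.
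\end{proof}

We finish with two Banach space examples. Both are translation semigroups on an intersection of two spaces, a device due to Greiner, Voigt and Wolff \cite{GVW}.

\begin{example}\label{ex:one}
\emph{Condition \eqref{R} does not imply (d) of Theorem \ref{thm:hilbert} on Banach spaces.} For $f\in C_0[0,\infty)$ let
\[
p(f)=\sup\Bigl\{\Bigl|\int_\alpha^\beta e^{(1+i\omega)s}f(s)\,ds\Bigr|\Bigm|\omega\in\mathbb R,\ 0\le\alpha<\beta<\infty\Bigr\}.
\]
Let $X$ be the closure of $C_c[0,\infty)$ in the Banach space of all such $f$ with finite norm $\|f\|_\infty+p(f)$. Left translations form a strongly stable contraction semigroup on $X$ with $p(T(t)f)\le e^{-t}p(f)$. For $\operatorname{Re}\lambda>0$ this gives $p(R(\lambda,A)f)\le p(f)$. Integration by parts against the decreasing function $t\mapsto e^{-(t-s)\operatorname{Re}\lambda-t}$ shows that
\[
|(R(\lambda,A)f)(s)|=\Bigl|\int_s^\infty e^{-\lambda(t-s)}f(t)\,dt\Bigr|\le e^{-s}p(f).
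\]
Thus $\|R(\lambda,A)f\|\le2p(f)$ on the open right half-plane. It follows that \eqref{R} holds with $\omega_0=0$, and that $\|f\|_{-1}\le2p(f)$.

Let $y(s)=\exp(ie^{4s})$ and $h_n(s)=\max\{0,1-|s-n|\}$ for $n\ge0$. Van der Corput's second derivative test \cite[Ch.~VIII, \S1.2]{St} gives $|\int_\alpha^\beta e^{i\omega s}y(s)\,ds|\le Ce^{-2\alpha}$, uniformly in $\omega$ and $\beta>\alpha$. Integrating by parts, we get $p(h_ny)\le Ce^{-n}$. So the sums $b_N=\sum_{n\le N}h_ny$ are bounded in $X$ and converge in $X_{-1}$ to some $b$.

For $u\in C_c^1(0,\infty)$ and $v\in X_{-1}$ we have
\[
W_vu=\int_0^\infty(u+u')(s)\,T(s)R(1,A_{-1})v\,ds,
\]
so $W_{b_N}u\to W_bu$ in $X$. As $\|W_{b_N}u\|\le C\|u\|_1$, this convergence extends to all $u\in L^1$. Hence $\|W_bu\|\le C\|u\|_1$, and $\Sigma(A,b)$ is siISS. However, $(W_bu)(0)=\int_0^\infty y(s)u(s)\,ds$, and $u=\overline y\chi_{(0,t)}$ gives $c_b(t)\ge t$. The system is therefore not Orlicz-sISS. This also shows that Theorem \ref{thm:sublinear} does not extend to all Banach spaces.
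\end{example}

\begin{example}\label{ex:two}
\emph{Statement (d) of Theorem \ref{thm:hilbert} does not imply \eqref{DF} on Banach spaces.} Consider left translations on $X=L^2(0,\infty)\cap L^1((0,\infty),e^s\,ds)$ with the sum of the two norms. Given $\tau>0$, the functions $f_h=h^{-1/2}\chi_{(\tau,\tau+h)}$ satisfy $\|f_h\|\to1$, $\|T(\tau)f_h\|\to1$ and $\|f_h\|_{-1}\to0$ as $h\to0$. So \eqref{DF} fails.

Let $\Sigma(A,b)$ be admissible, and regard $b$ as a distribution on $(0,\infty)$. Splitting the Laplace integral into unit intervals shows that $w_\omega=R(1-i\omega,A_{-1})b$ is bounded in $X$, uniformly in $\omega\in\mathbb R$. Fix $\phi\in C_c^\infty(-1,3)$ with $\phi=1$ on $[0,2]$, and let $\phi_n=\phi(\cdot-n)$ for $n\ge1$. Since $b=(1-i\omega)w_\omega-w_\omega'$, we have
\[
|\langle b,\phi_ne^{i\omega\,\cdot}\rangle|=|\langle w_\omega,(\phi_n+\phi_n')e^{i\omega\,\cdot}\rangle|\le Ce^{-n}.
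\]
This bounds the Fourier transform of $\phi_nb$. For $u\in L^\infty(0,1)$ and $\psi\in C_c^\infty(n,n+1)$, Plancherel's theorem now gives
\[
|\langle W_bu,\psi\rangle|=|\langle\phi_nb,u*\psi\rangle|\le Ce^{-n}\|u\|_2\|\psi\|_2.
\]
Also, $T(n)$ contracts the weighted $L^1$-norm by the factor $e^{-n}$. With $\Phi$ from Theorem \ref{thm:APS} we obtain
\[
\|T(n)W_bu\|\le Ce^{-n}(\|u\|_2+\|u\|_\Phi),\qquad n\ge0,\ u\in L^\infty(0,1).
\]
Splitting a general input into unit intervals shows that $\Sigma(A,b)$ is Orlicz-sISS.
\end{example}

\section{Concluding remarks}

The relation between the notions in \eqref{eq:chain} depends on where the lack of exponential stability comes from. Slow decay at bounded frequencies does no harm. For instance, if the semigroup is norm continuous for $t\ge\tau$, then $\lambda R(\lambda,A)T(\tau)\to T(\tau)$ in norm as $\lambda\to\infty$, which gives \eqref{DF}. So for strongly stable analytic or eventually norm continuous semigroups on any Banach space, the three notions agree for compact $B$. Unboundedness of the resolvent at high frequencies, however slow, always separates siISS from Orlicz-sISS with one input. This applies to the translation semigroup on $L^1(0,\infty)$ used in \cite{NS}, whose generator has $i\mathbb R$ in its spectrum. On a Hilbert space with $i\mathbb R\subset\rho(A)$, condition \eqref{R} is equivalent to exponential stability. Hence all three notions differ for scalar inputs already when $A=\operatorname{diag}(ik-1/k)_{k\ge1}$ on $\ell^2$.

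For scalar inputs on a general Banach space, the property that siISS implies Orlicz-sISS lies strictly between \eqref{DF} and \eqref{R}. We do not have an exact description of it in that generality.

\end{document}
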